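# A Sharp History-Length Threshold for Mean-Field Collaborative Classification with Fixed Symmetric Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Maystre et al. (2021) correct noisy item labels by running coordinate-ascent variational inference (CAVI) on a user-item graph. They prove perfect recovery when the history length $S$ is large and both the Dirichlet concentration $\alpha$ and the noise level $\delta$ are small. We determine how far these conditions can be relaxed. Consider their model with $K$ classes, fixed parameters and $N\to\infty$ items. Some fixed symmetric prior lets CAVI achieve perfect recovery if and only if

$$(S-1)\Big(1-\frac{K\delta}{K-1}\Big)>K\alpha+1 .$$

Otherwise no number of users or iterations suffices. With more than a constant times $N\log N$ users, CAVI then returns every noisy label unchanged, with high probability. Priors that depend on the amount of data can evade this barrier. Strictly below the threshold, we find the scaling they need, up to a constant factor.

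## 1 INTRODUCTION

Item metadata on online platforms are often wrong, and user behavior offers a way to repair them. A podcast tagged as Malay whose listeners otherwise play Sundanese shows is probably mislabeled. Maystre et al. (2021) turn this observation into a probabilistic model and a message-passing algorithm, CAVI, which outperforms their baselines on real datasets.

Their theory ranks the methods differently. A simple voting rule, wvRN, recovers all $N$ classes from $O(N\log N)$ users whenever the labels are informative. Their Theorem 2 gives CAVI the same guarantee only if $\alpha$ and $\delta$ are small enough and $S$ is large enough, and it covers a single iteration. Can more users, more iterations or better priors remove these conditions?

We start from the fact that CAVI includes an item's own belief in the statistics of its users (Section 3). Each user therefore sends the item an echo of its label along with evidence about its class. Additional users amplify both equally.

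For fixed symmetric priors, we find exactly when the evidence can prevail (Section 4). The main step is an inequality between beta-binomial variables that covers all such priors at once. We then analyze priors whose confidence shrinks as the data grow, and we describe the minima of the variational objective. Finally, we give two examples (Section 5). In the first, a constant-factor increase in the number of users takes CAVI from correcting every error to correcting none. In the second, the correctly specified prior needs histories of length $\Omega(\sqrt{K/\log K})$, although six items per user suffice with another prior.

Our main contribution is thus the best possible parameter range in Theorem 2 of Maystre et al. for fixed symmetric priors, with a lower bound that holds for every sample size and every iteration.

## 2 RELATED WORK

We know of no earlier lower bound specific to this algorithm. That of Maystre et al. counts isolated items and applies only to $M\le N\log N/(5KS)$ users.

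**Exact Recovery.** Sharp information-theoretic thresholds are known for hypergraph block models (Zhang and Tan, 2021) and for block models with side information (Saad and Nosratinia, 2018). Our obstruction persists with arbitrarily more data than recovery requires.

**Mean-Field Inference.** In the stochastic block model, batch CAVI reaches the minimax rate from a sufficiently accurate initialization (Zhang and Zhou, 2020). Liu et al. (2026) treat general block matrices. Sarkar et al. (2019) study random initializations, including the use of beliefs centered near the uniform one, and find five limiting stationary points for two classes with known parameters. In those models a node's update does not directly contain its own belief. Here, for $S\le K\alpha+2$ and fixed symmetric priors, an arbitrarily small constant fraction of errors remains uncorrected.

**Reaction Terms.** That naive mean field neglects a variable's effect on its neighbors is classical (Thouless et al., 1977). Ghorbani et al. (2019) show that this creates spurious structure in topic models when the signal is too weak to detect. Collapsed variational updates use leave-one-out counts (Asuncion et al., 2009).

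**Self-Influence in Clustering.** The closest phenomenon is due to Silva-Sánchez and Lederman (2025) and Lederman et al. (2026). With high dimension and high noise, a point's pull on its own centroid makes nearly every partition a fixed point of Lloyd's algorithm, and extra dimensions can hurt. Our Theorem 3(i) is an analogue of their result. They give sufficient conditions for hard assignments on Gaussian data, whereas we obtain an exact threshold for soft, nonlinear updates.

## 3 INTERACTION MODEL

### 3.1 Problem Definition & Model

We use the sparse and biased interaction model of Maystre et al. Each item $j\in[N]$ has an independent uniform class $v_j\in[K]$. Each of $M$ independent users draws $u_i\sim\mathrm{Dir}(\alpha\mathbf 1)$ and then $S$ classes i.i.d. from $u_i$. The user picks distinct items of those classes uniformly, forming the history $\mathcal N_i$. We write $\mathcal N_j$ for the users of item $j$. Independently for each item, the observed label $\hat v_j$ equals $v_j$ with probability $1-\delta$ and is otherwise a uniform wrong class.

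The parameters $K,S\ge2$, $\alpha>0$ and $0<\delta<(K-1)/K$ are fixed, and constants may depend on them. "W.h.p." means with probability tending to one as $N\to\infty$. Set

$$n=S-1,\qquad \theta=1-\frac{K\delta}{K-1},\qquad r=\frac{n}{K\alpha+1},\qquad d=\frac{MS}{N}.$$

Here $\theta\in(0,1)$ measures label quality and $d$ is the average item degree.

### 3.2 Inference Algorithm

A *symmetric prior* is a pair $a>0$, $\eta\in(0,1)$. It gives each user the prior $\mathrm{Dir}(a\mathbf 1)$ and each item the prior

$$\beta_{jk}=(1-\eta)/K+\eta\,\mathbf 1\{k=\hat v_j\}.$$

This includes the default of Maystre et al., which is $a=1$ with a tuned noise level. The correctly specified prior is $(a,\eta)=(\alpha,\theta)$. Their inference model is

$$p(\boldsymbol u,\boldsymbol v)\propto\prod_i\mathrm{Dir}(u_i\mid a\mathbf 1)\prod_j\beta_{jv_j}\prod_i\prod_{j\in\mathcal N_i}u_{iv_j}.$$

CAVI performs block coordinate descent on $\mathrm{KL}(q\|p)$ over $q=\prod_i\mathrm{Dir}(\bar\alpha_i)\prod_j\mathrm{Cat}(\bar\beta_j)$. Let $\psi$ be the digamma function.

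> **Algorithm 1** (CAVI; Maystre et al., 2021). Start from $\bar\beta_j=\beta_j$ and repeat:
> 1. For all $i,k$, set $\bar\alpha_{ik}=a+\sum_{j\in\mathcal N_i}\bar\beta_{jk}$.
> 2. For all $j,k$, set $z_{jk}=\log\beta_{jk}+\sum_{i\in\mathcal N_j}\psi(\bar\alpha_{ik})$. Then set $\bar\beta_j=\mathrm{softmax}(z_j)$.

Beliefs are decoded as $\bar v_j=\arg\max_k\bar\beta_{jk}$. The output after $t$ iterations is $\bar{\boldsymbol v}^{(t)}$.

## 4 THEORETICAL RESULTS

We first compare echo and evidence for a single user. Complete proofs of the theorems are in Appendix A.

For $\tau\in[0,1]$, let $\pi_{k,\tau}$ be the law of

$$m\sim\mathrm{Mult}\big(n,\ (1-\tau)\mathbf 1/K+\tau u\big),\qquad u\sim\mathrm{Dir}(\alpha\mathbf 1+e_k).$$

For a user of a class-$k$ item, $m$ counts the labels of the user's other items when labels have quality $\tau$. Let $X=m_k$, and let $Y=m_{k'}$ for some $k'\ne k$. Let $Z$ be one coordinate of $m$ when $u\sim\mathrm{Dir}(\alpha\mathbf 1)$ instead.

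A mislabeled item sees the count $X$ for its true class and $Y+1$ for its label. Since $\mathbf EX-\mathbf EY=r\tau$, a linear score changes sides at $r\tau=1$. No digamma score does better.

**Lemma 1 (Echo inequality).** *Let $A,h>0$ and $f(x)=\psi(A+hx)$. Then*

$$\mathbf Ef(Y+1)-\mathbf Ef(X)\ \ge\ (1-r\tau)\,\mathbf E[f(Z+1)-f(Z)].$$

*The inequality is strict if $\tau>0$ and $n\ge2$.*

*Proof.* Let $U\sim\mathrm{Beta}(\alpha,(K-1)\alpha)$ and $w=1-KU$, so that $\mathbf Ew=0$. Given $w$, we may take $Z\sim\mathrm{Bin}(n,(1-\tau w)/K)$. Reweighting the law of $U$ by $1-w$ turns $Z$ into $X$. Reweighting it by $1+w/(K-1)$ turns $Z$ into $Y$.

Fix $\zeta=1-\sigma\in(0,1)$ and define

$$\kappa=\frac{\sigma\tau}{K-\sigma},\qquad H=1+\kappa w>0,\qquad P_i=\mathbf E[wH^i],\qquad Q_i=\mathbf E[H^i].$$

Since $\mathbf E[\zeta^Z\mid w]=(1-\sigma/K)^nH^n$,

$$\mathbf E\zeta^X-\mathbf E\zeta^{Y+1}=\Big(1-\frac\sigma K\Big)^n\Big[\sigma Q_n-\frac{K-\sigma}{K-1}P_n\Big].\tag{1}$$

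Integration by parts gives the Stein identity of the beta law,

$$K\alpha\,\mathbf E[w\varphi(w)]=\mathbf E\big[(K-1-(K-2)w-w^2)\varphi'(w)\big].$$

Take $\varphi=H^i$ and use $\kappa w^2H^{i-1}=wH^i-wH^{i-1}$. This yields

$$(K\alpha+i)P_i=i\big[\kappa(K-1)Q_{i-1}+(1-\kappa(K-2))P_{i-1}\big].\tag{2}$$

As $H^i$ is nondecreasing in $w$, we have $P_i\ge0$. Hence $Q_i=Q_{i-1}+\kappa P_{i-1}\ge Q_{i-1}$.

Put $\mu=\kappa(K-1)/(K\alpha+1)$. If $P_{i-1}\le(i-1)\mu Q_{i-1}$, the right side of (2) is at most $i\mu(K\alpha+i)Q_{i-1}$. Starting from $P_0=0$, induction gives

$$P_n\le n\mu Q_{n-1}\le n\mu Q_n .$$

The last step is strict when $\tau>0$ and $n\ge2$, because then $P_{n-1}>0$. Since $(K-\sigma)n\mu/(K-1)=r\tau\sigma$, equation (1) gives

$$\mathbf E\zeta^X-\mathbf E\zeta^{Y+1}\ge(1-r\tau)\,\mathbf E[\zeta^Z-\zeta^{Z+1}].$$

Set $\zeta=y^h$ and integrate, using the standard representation

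$$f(x')-f(x)=\int_0^1\big(y^{hx}-y^{hx'}\big)\frac{y^{A-1}}{1-y}\,dy.\qquad\square$$

Concavity alone would not suffice. For $K=2$ and $r\tau=1$, the variables $X$ and $Y+1$ have equal means and variances but different laws, so some increasing concave function violates the inequality.

Our lower bound extends Lemma 1 to the whole trajectory.

**Theorem 1 (Freezing).** *Let $d\to\infty$, and assume one of the following.*

*(a) $r\theta\le1$, and the symmetric prior $(a,\eta)$ is fixed.*

*(b) $r\theta<1$, and $(a,\eta)$ varies with $N$ subject to $\eta d\ge C_1(a+1)$, where $C_1$ is a sufficiently large constant.*

*Then w.h.p. all but at most $Ne^{-cd}$ items satisfy $\bar v^{(t)}_j=\hat v_j$ for every $t$. Here $c>0$ is a constant, which in case (a) may depend on the prior.*

*Sketch of proof.* By Lemma 1, the first iteration makes every item with a typical neighborhood nearly certain of its noisy label. A second application shows that such beliefs sustain themselves. An expansion argument prevents the atypical items from starting a cascade. □

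In particular, the error rate stays at $\delta+o(1)$. Once $d>c^{-1}\log N$, no label ever changes.

Next we consider priors with little confidence. Beliefs then stay close to uniform for several iterations, during which CAVI is almost linear. After $t$ such iterations, the weight of the true class relative to the noisy label is

$$\rho_t=\theta\big((1+r)^t-1\big).$$

**Theorem 2 (Weak priors).** *Fix $t\ge1$ with $\rho_t\neq1$. There is a constant $C_2\ge2$, depending on $t$, with the following property. Suppose that $a\ge1$, $d\ge C_2\log N$ and*

$$C_2(a/d)^t\le\eta\le C_2^{-1}(a/d)^{t-1}.$$

*If $\rho_t>1$, then w.h.p. $\bar{\boldsymbol v}^{(s)}=\boldsymbol v$ for all $s\ge t$. If $\rho_t<1$, then w.h.p. $\bar{\boldsymbol v}^{(s)}=\hat{\boldsymbol v}$ for all $s$.*

*Sketch of proof.* Each iteration multiplies the deviation from uniform by a factor of order $d/a$. Beliefs saturate at iteration $t$, at whichever labeling then leads, and the echo keeps them there. □

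Since $\rho_1=r\theta$, the two theorems meet.

**Corollary 1 (Sharp threshold).** *If $r\theta>1$, there are constants $\eta$ and $C$ such that, for $a=1$ and $M\ge CN\log N$, w.h.p. $\bar{\boldsymbol v}^{(t)}=\boldsymbol v$ for all $t\ge1$. If $r\theta\le1$, then for every fixed symmetric prior and every sequence $M=M(N)$, w.h.p. $\bar{\boldsymbol v}^{(t)}\ne\boldsymbol v$ for all $t$.*

*Proof.* The first claim is Theorem 2 with $t=1$ and $\eta=1/C_2$. For the second, by passing to subsequences we may assume that $d\to\infty$ or that $d$ is bounded. Theorem 1(a) covers the former case. In the latter, eventually $M\le N\log N/(5KS)$. Theorem 3 of Maystre et al. states that w.h.p. at least $\log\log N$ items then have no user. The noise is independent of the graph, so w.h.p. one of these items is mislabeled, and CAVI keeps its label. □

One might hope to avoid freezing by optimizing the objective more thoroughly. The next result holds on both sides of the threshold.

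**Theorem 3 (Landscape).** *Fix a symmetric prior and let $d\ge C\log N$ for a sufficiently large constant $C$. Then w.h.p.:*

*(i) all but $o(K^N)$ of the $K^N$ labelings are decodings of local minima of $\mathrm{KL}(q\|p)$;*

*(ii) the decoding of every global minimum puts all but $O(N/d)$ items in one class.*

Neither local nor global optimality therefore explains CAVI's successes in this regime. They depend on its trajectory.

## 5 EXAMPLES

### 5.1 More Users Can Undo Every Correction

**Corollary 2.** *Let $r\theta<1$ and $a=\log N$. There are constants $\eta,t,C,C'$ such that the following hold w.h.p. If $C\le d/\log N\le2C$, CAVI outputs $\boldsymbol v$ from iteration $t$ onward. If $d/\log N\ge C'$, it always outputs $\hat{\boldsymbol v}$.*

*Proof.* Choose $t$ with $\rho_t>1$, and put $C=2^tC_2^2$ and $\eta=C_2C^{-t}$. Theorem 2 gives the first claim. Theorem 1(b) gives the second for large $C'$. □

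In the successful run, $\eta d/(a+1)$ is bounded away from zero. The condition in Theorem 1(b) is thus optimal up to the value of $C_1$.

### 5.2 The Correct Prior Can Be Far from Optimal

Let $\alpha=1/K$ and $\theta=1/2$. By Corollary 1, a tuned fixed prior succeeds for every $K$ once $S\ge6$.

**Proposition 1.** *In this setting, use the correctly specified prior $(a,\eta)=(1/K,1/2)$. If $K\ge10S^2(\log S+3)$ and $d\to\infty$, the conclusion of Theorem 1 holds.*

The threshold also matters at small parameter values. For $K=S=5$ and $\alpha=1/2$, the values simulated by Maystre et al., $r\theta\le1$ means $\delta\ge0.1$. They report successful corrections at $N=1000$, including at $\delta=0.1$ in a popularity-weighted variant. Our results are asymptotic and concern the updates as printed. We have not run their code and do not account for those curves.

## 6 CONCLUSION

With a fixed symmetric prior, CAVI can achieve perfect recovery exactly when $(S-1)\theta>K\alpha+1$. Strictly below this threshold, and with growing degree, recovery requires $\eta=O((a+1)/d)$. A prior tuned on one dataset can therefore fail completely on a larger one.

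We have not treated asymmetric priors, damping or other update schedules. Theorem 2 also leaves out the ties $\rho_t=1$ and the constant-factor gaps between consecutive ranges of $\eta$.

## A PROOFS

### A.1 Regular Items

Call a labeling $\boldsymbol x\in[K]^N$ *$\tau$-typical* if, for all $k,k'$, the fraction of items with $(v_j,x_j)=(k,k')$ is within $N^{-1/3}$ of

$$\frac1K\Big(\frac{1-\tau}K+\tau\mathbf 1\{k=k'\}\Big).$$

By Chebyshev's inequality, w.h.p. $\hat{\boldsymbol v}$ is $\theta$-typical, $\boldsymbol v$ is $1$-typical, and an independent uniform labeling is $0$-typical. Each of these is independent of the graph given $\boldsymbol v$. We condition on such a typical pair $(\boldsymbol v,\boldsymbol x)$, so the users remain i.i.d.

Let $J_1,\dots,J_S$ be a user's items in the order drawn. This sequence is exchangeable. The classes of $J_1$ and $J_2$ are $(k,k')$ with probability $(\alpha+\mathbf 1\{k=k'\})/(K(K\alpha+1))$, and each class has $(1+o(1))N/K$ items. Hence, for a constant $c_0>0$, large $N$ and all $j\ne\ell$,

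$$c_0/N^2\le\mathbf P[J_1=j,\ J_2=\ell]\le2K/N^2.\tag{3}$$

For $i\in\mathcal N_j$, let $m^{ij}$ be the vector of $\boldsymbol x$-label counts in $\mathcal N_i\setminus\{j\}$. Let $D_j(m)$ be the number of $i\in\mathcal N_j$ with $m^{ij}=m$. Call $j$ *$\varepsilon$-regular* if $\sum_m|D_j(m)-d\,\pi_{v_j,\tau}(m)|\le\varepsilon d$. In that case $|\mathcal N_j|\le(1+\varepsilon)d$ and, for every function $\phi$ of the counts,

$$\Big|\sum_{i\in\mathcal N_j}\phi(m^{ij})-d\,\mathbf E_{\pi_{v_j,\tau}}\phi\Big|\le\varepsilon d\,\|\phi\|_\infty.\tag{4}$$

**Lemma 2.** *For fixed $\varepsilon>0$ there are $c,C>0$ such that, for large $N$, each item fails to be $\varepsilon$-regular with probability at most $Ce^{-2cd}$.*

*Proof.* We have $\mathbf P[J_1=j]=(1+o(1))/N$. Given $J_1=j$, the user's proportions have law $\mathrm{Dir}(\alpha\mathbf 1+e_{v_j})$. By typicality, each further item of class $k$ has label $k'$ with probability $(1-\tau)/K+\tau\mathbf 1\{k=k'\}+o(1)$, whatever the earlier draws. Exchangeability now shows that $D_j(m)$ is binomial with mean $d(\pi_{v_j,\tau}(m)+o(1))$, uniformly in $j$. Apply Bernstein's inequality to each of the finitely many $m$. □

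### A.2 Locked Beliefs

For $f(x)=\psi(A+hx)$, put $\Delta=f(1)-f(0)$ and

$$\phi_{jk}(m)=f(m_{x_j}+1)-f(m_k).$$

By concavity, $|\phi_{jk}|\le S\Delta$. A $\tau$-typical labeling has *margin $\gamma$ at $(A,h)$* if $\mathbf E_{\pi_{v_j,\tau}}\phi_{jk}\ge\gamma\Delta$ for all $j$ and all $k\ne x_j$.

The reweightings in the proof of Lemma 1 show that $X$ stochastically dominates $Y$. Every coordinate of $m$ has the law of $X$ or of $Y$, so

$$\mathbf E\phi_{jk}\ge\mathbf Ef(Y+1)-\mathbf Ef(X).\tag{5}$$

By Jensen's inequality, $\mathbf P[Z=0]$ and $\mathbf P[Y=0]$ are both at least $(1-1/K)^n\ge2^{-n}$. Two facts follow, valid at every $(A,h)$.

- **(M1)** If $r\tau<1$, every $\tau$-typical labeling has margin $(1-r\tau)2^{-n}$, by (5) and Lemma 1.
- **(M2)** The labeling $\boldsymbol v$ has margin $2^{-n}$, since $\mathbf Ef(X+1)-\mathbf Ef(Y)\ge\mathbf E[f(Y+1)-f(Y)]$.

Given $\gamma\in(0,1]$, set $\varepsilon=\gamma/(14S)$. Call item $j$ *locked* if $\bar\beta_{jx_j}\ge1-\varepsilon$. If $z_{jx_j}-z_{jk}\ge\log(K/\varepsilon)$ for all $k\neq x_j$, then $j$ is locked with strict inequality. The prior contributes at least $0$ to this difference when $\boldsymbol x=\hat{\boldsymbol v}$. In general it contributes at least $-L$, where $L=\log(1+K\eta/(1-\eta))$.

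**Lemma 3.** *Let $\boldsymbol x$ have margin $\gamma$ at $(a+\gamma/14,\,1)$. Suppose that $j$ is $\varepsilon$-regular and locked, and that at most $\varepsilon d$ of its users have an unlocked item. Then, in the next iteration, for all $k\ne x_j$,*

$$\sum_{i\in\mathcal N_j}\big[\psi(\bar\alpha_{ix_j})-\psi(\bar\alpha_{ik})\big]\ge\frac{\gamma d}{2(a+1)}.$$

*Proof.* Here $A=a+S\varepsilon$ and $\Delta=1/A\ge1/(a+1)$. By convexity of $y^{-2}$,

$$\psi'(A+\tfrac12)=\sum_{l\ge0}(A+\tfrac12+l)^{-2}\le\int_A^\infty y^{-2}\,dy=\Delta.$$

If all items of user $i$ are locked, then

$$\bar\alpha_{ik}\le A+m^{ij}_k,\qquad \bar\alpha_{ix_j}\ge A+m^{ij}_{x_j}+1-2S\varepsilon.$$

As $2S\varepsilon\le1/2$, this user contributes at least $\phi_{jk}(m^{ij})-2S\varepsilon\Delta$.

For any other user of $j$, we still have $\bar\alpha_{ix_j}\ge a+1-\varepsilon\ge A+\frac12$ and $\bar\alpha_{ik}\le a+S$. Such a user contributes at least $-S\Delta\ge\phi_{jk}(m^{ij})-2S\Delta$.

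By (4) and $|\mathcal N_j|\le2d$, the total is at least $d\Delta(\gamma-S\varepsilon-4S\varepsilon-2S\varepsilon)=\gamma d\Delta/2$. □

### A.3 Proofs of Theorem 1 and Proposition 1

Let $A_0=a+S(1-\eta)/K$. The following proof uses a core construction in the style of Alon and Kahale (1997).

**Lemma 4.** *Fix $\gamma\in(0,1]$ and let $d\to\infty$. Suppose that $\theta$-typical labelings have margin $\gamma$ at both $(A_0,\eta)$ and $(a+\gamma/14,1)$, and that*

$$\eta d\ge(2S/\gamma)\log(K/\varepsilon)\,(a+1).$$

*Then the conclusion of Theorem 1 holds, with $c$ depending on the prior only through $\gamma$.*

*Proof.* Take $\boldsymbol x=\hat{\boldsymbol v}$, and let $B_0$ be the set of items that are not $\varepsilon$-regular. By Lemma 2 and Markov's inequality, w.h.p. $2|B_0|\le Ne^{-cd}$.

*First iteration.* User $i$ contributes exactly $\phi_{jk}(m^{ij})$ to $z_{jx_j}-z_{jk}$, with $(A,h)=(A_0,\eta)$. Moreover $\Delta\ge\eta\,\psi'(A_0+\eta)\ge\eta/(a+S)$. For $j\notin B_0$, (4) gives

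$$z_{jx_j}-z_{jk}\ge(\gamma-S\varepsilon)d\Delta\ge\frac{\gamma\eta d}{2S(a+1)}\ge\log(K/\varepsilon).$$

So every item outside $B_0$ becomes locked.

*Later iterations.* Start with $B=B_0$. While some item outside $B$ has more than $\varepsilon d$ users whose history meets $B$, add one such item to $B$. By Lemma 3 and induction, all items outside the final set $B$ stay locked forever. It remains to show that w.h.p. $|B|\le2|B_0|$. This is clear if $B_0$ is empty.

*No cascade.* Suppose that the process reaches a set $W$ of size $b=2|B_0|>0$. Each of the $b/2$ added items has more than $\varepsilon d$ users with a second item in $W$, and each user is counted at most $S$ times. So at least $y=\varepsilon db/(2S)$ users have two or more items in $W$.

For a fixed set of size $b$, the number of such users is binomial. By (3), its mean is at most $KSdb^2/N$. Put $C'=2eKS^2/\varepsilon$ and consider $b\le b_0=N/(2eC'^2)$. For large $d$ we have $y\ge2b$. The Chernoff bound then shows that the count reaches $y$ with probability at most $(C'b/N)^y\le(C'b/N)^{2b}$.

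A union bound over all sets of size at most $b_0$ gives

$$\sum_{1\le b\le b_0}\Big(\frac{eN}b\Big)^b\Big(\frac{C'b}N\Big)^{2b}=\sum_{1\le b\le b_0}\Big(\frac{eC'^2b}{N}\Big)^b\longrightarrow0,$$

since each term tends to zero and is at most $2^{-b}$. As $Ne^{-cd}\le b_0$ eventually, w.h.p. no such $W$ is reached. □

*Proof of Theorem 1.* Case (b) follows from Lemma 4 and (M1).

For a fixed prior, it suffices to check that

$$\mathbf Ef(Y+1)>\mathbf Ef(X)\quad\text{for }\tau=\theta\text{ and }(A,h)\in\{(A_0,\eta),(a,1)\}.\tag{6}$$

Indeed, (5) and continuity in $A$ then give the margins in Lemma 4 for some small $\gamma$. The condition on $\eta d$ holds because $d\to\infty$.

Lemma 1 gives (6) when $r\theta<1$. If $r\theta=1$, then $n=(K\alpha+1)/\theta>1$, and the strict form of Lemma 1 gives (6). □

*Proof of Proposition 1.* We verify (6). Both pairs $(A,h)$ satisfy $A\le S/K\le1$ and $h\in\{\frac12,1\}$. Since $\psi(x)+1/x=\psi(x+1)$ is increasing,

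$$f(1)-f(0)\ge\frac1A-\frac1{A+h}\ge\frac KS-2.$$

Also, $f(n)-f(1)\le\psi(S)-\psi(\frac12)\le\log S+2$.

The proportion $u_k$ of the true class has law $\mathrm{Beta}(1+1/K,1-1/K)$. Its normalizing constant is $(\pi/K)/\sin(\pi/K)\le\pi/2$, so its density at $y$ is at least $(2/\pi)y^{1/K}$. When $u_k\le1/S$, the success probability $1/(2K)+u_k/2$ is at most $1/S$. Using $(1-1/S)^{S-1}\ge1/e$ and $S^{1/K}\le e^{1/e}$, we obtain

$$\mathbf P[X=0]\ge\frac1e\cdot\frac2\pi\cdot\frac{S^{-1-1/K}}{1+1/K}\ge\frac1{10S}.$$

Therefore

$$\mathbf Ef(Y+1)-\mathbf Ef(X)\ge f(1)-\mathbf Ef(X)\ge\frac{K/S-2}{10S}-\log S-2>0.\qquad\square$$

### A.4 Proof of Theorem 2

If $\rho_t>1$, let $\boldsymbol x=\boldsymbol v$ and $\gamma=2^{-n}$. If $\rho_t<1$, then $r\theta=\rho_1<1$, and we let $\boldsymbol x=\hat{\boldsymbol v}$ and $\gamma=(1-r\theta)2^{-n}$. By (M2) or (M1), $\boldsymbol x$ has margin $\gamma$ at every $(A,h)$.

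We will choose a small $\varepsilon'\le\varepsilon=\gamma/(14S)$ and then a large $C_2$. By Lemma 2, w.h.p. every item is $\varepsilon'$-regular for both $\hat{\boldsymbol v}$ and $\boldsymbol v$. Put $\xi=\varepsilon'+1/C_2$. Below, $O(\cdot)$ is entrywise and uniform over items, with constants that depend only on $K,S,\alpha,\delta,t$.

Define $g=d/a$, $G=d\,\psi'(a+S/K)/K$ and $\bar e_k=e_k-\mathbf 1/K$. The assumption on $\eta$ forces $g\ge C_2^2$. Since $1/y\le\psi'(y)\le2/y$ for $y\ge1$, we have $g/(KS)\le G\le g$. Thus, for large $C_2$,

$$G\ge C_2,\qquad \eta G^s\le1/C_2\quad(0\le s<t),\qquad \eta G^t\ge C_2/(KS)^t.\tag{7}$$

We claim that

$$\bar\beta^{(s)}_j=\mathbf 1/K+\eta G^s\big(\bar e_{\hat v_j}+\rho_s\bar e_{v_j}+O(\xi)\big)\qquad(0\le s<t),\tag{8}$$

and that, up to adding a multiple of $\mathbf 1$,

$$z^{(s)}_j=K\eta G^s\big(\bar e_{\hat v_j}+\rho_s\bar e_{v_j}+O(\xi)\big)\qquad(1\le s\le t).\tag{9}$$

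Equation (8) holds exactly at $s=0$, where $\rho_0=0$. Assume it at some $s<t$. Write $\lambda=\eta G^s$ and $b_\ell=\bar\beta^{(s)}_\ell-\mathbf 1/K$. On $[a,\infty)$ we have $|\psi''|\le4/a\le4S\psi'(a+S/K)$, so

$$\psi(\bar\alpha_{ik})=\psi(a+S/K)+\psi'(a+S/K)\Big(\sum_{\ell\in\mathcal N_i}b_{\ell k}+O(\lambda^2)\Big).$$

The mean of $\pi_{k,\tau}$ is $n\mathbf 1/K+r\tau\bar e_k$. Separating the term $\ell=j$ and applying (4) to both labelings gives

$$\sum_{i\in\mathcal N_j}\sum_{\ell\in\mathcal N_i}b_\ell=\lambda d\big(\bar e_{\hat v_j}+(\rho_s+r\theta+r\rho_s)\bar e_{v_j}+O(\xi)\big).$$

Now $\rho_s+r\theta+r\rho_s=\rho_{s+1}$. By (7), $\lambda^2\le\lambda\xi$. The prior term is a multiple of $\mathbf 1$ plus $O(\eta)$, and $\eta\le\xi\lambda G$. This proves (9) at $s+1$.

If $s+1<t$, then $\eta G^{s+1}\le\xi$. For bounded $y$ with zero sum, $\mathrm{softmax}(y)=\mathbf 1/K+y/K+O(\|y\|^2)$. This gives (8) at $s+1$ and completes the induction.

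In the vector $\bar e_{\hat v_j}+\rho_t\bar e_{v_j}$, coordinate $x_j$ exceeds every other coordinate by at least $|\rho_t-1|$. For small $\xi$ and large $C_2$, (7) and (9) show that all items are locked to $\boldsymbol x$ after iteration $t$. If $\rho_t<1$, then $\rho_s\le\rho_t$ for $s\le t$, so (9) shows that the earlier outputs also equal $\hat{\boldsymbol v}$.

Finally, $\eta\le1/2$ gives $L\le\log(K+1)$. For large $C_2$,

$$\frac{\gamma d}{2(a+1)}\ge\frac{\gamma C_2^2}4\ge L+\log(K/\varepsilon).$$

By Lemma 3, all items stay locked forever. □

### A.5 Proof of Theorem 3

Minimizing $\mathrm{KL}(q\|p)$ over the user parameters leaves, up to an additive constant, the continuous function

$$\Phi(\bar{\boldsymbol\beta})=\sum_j\mathrm{KL}(\bar\beta_j\|\beta_j)-\sum_iF\Big(\sum_{j\in\mathcal N_i}\bar\beta_j\Big),\qquad F(y)=\sum_k\log\Gamma(a+y_k).$$

Both steps of Algorithm 1 are exact block minimizations, so an iteration does not increase $\Phi$.

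*(i)* Let $\boldsymbol x$ be an independent uniform labeling. W.h.p. it is $0$-typical, and so has margin $\gamma=2^{-n}$ by (M1). By Lemma 2, w.h.p. all items are also $\varepsilon$-regular.

Let $R$ be the compact set of beliefs in which every item is locked to $\boldsymbol x$. Since $a$ and $L$ are fixed and $d\to\infty$, Lemma 3 shows that one iteration maps $R$ into its interior, relative to the product of simplices. Apply one iteration to a minimizer of $\Phi$ on $R$. The result also minimizes $\Phi$ on $R$, and it is interior. Together with its optimal user parameters, it is a local minimum of $\mathrm{KL}(q\|p)$ with decoding $\boldsymbol x$.

The expected fraction of labelings without such a minimum is therefore $o(1)$. Markov's inequality proves (i).

*(ii)* The function $F$ is symmetric and strictly convex. On the simplex $\{y\ge0:\sum_ky_k=S\}$, it attains its maximum $F^*$ exactly at the vertices. By compactness, there is $\omega>0$ such that $F(y)\le F^*-\omega$ whenever $\max_ky_k\le S-\frac12$.

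Call a user *mixed* under a labeling if two of its items have different labels. If a user is mixed under the decoding of $\bar{\boldsymbol\beta}$, then for each $k$ one of its items has $\bar\beta_{jk}\le\frac12$. That user's term is thus at most $F^*-\omega$. Comparison with the beliefs $\bar\beta_j\equiv e_1$ shows that a global minimum has at most $C_3N$ mixed users, where $C_3=\omega^{-1}\log(K/(1-\eta))$.

Now fix a labeling whose most frequent label misses $b\ge C_4N/d$ items. At least $Nb$ ordered pairs of items have different labels. By (3), the number of mixed users is binomial with mean at least $c_0Mb/N\ge c_0C_4N/S$. For large $C_4$, the Chernoff bound shows that this number is at most $C_3N$ with probability at most

$$\exp\big(-c_0C_4N/(8S)\big)\le(2K)^{-N}.$$

A union bound over the $K^N$ labelings proves (ii). □
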